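\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\vol}{\operatorname{vol}}

\title{A two-point characterization of stochastic convex optimization\\ from indirect observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an unknown convex function on a convex body in $\R^d$ from $N$ sequentially chosen noisy linear measurements, which need not be values of the function. We determine the minimax rate for every compact convex model and every measurement scheme. In the worst case over a known linear term added to the objective, the optimization error is of order $\omega(N^{-1/2})$, where $\omega$ is an explicit two-point modulus. The upper and lower bounds differ by a factor of order $d^7\log^2(ed)$. This factor contains no logarithm of $N$, no condition number and no entropy of the model. Without the linear term, the two-point bound can be too small by a factor exponential in $d$. As applications, we find the optimal rate in $N$ for minimizing any mixed partial derivative, with or without strong convexity, and for minimizing a function from its line integrals.
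\end{abstract}

\section{Introduction}

In many experiments the function to be optimized cannot be measured. One records an antiderivative of it, a blurred version of it, or its integrals along lines. Reconstructing the whole function is then an ill-posed nonparametric problem, and its sample complexity is exponential in the dimension. If only a minimizer is wanted and the measurements can be chosen sequentially, much less data may suffice.

Akhavan, Louati and Tsybakov \cite{ALT} recently showed this for one inverse problem. They minimize $f=\partial_j^kg$ from noisy values of $g$. When $f$ is strongly convex and $g$ has smoothness $\beta+k$ with $\beta\ge2$, the optimal rate is $N^{-(\beta-1)/(\beta+k)}$. Two features of their result stand out: the dimension enters only through a polynomial factor, and the rate is certified by just two hypotheses. Their method uses kernels built for this operator, together with strong convexity and a Lipschitz gradient. They leave open the merely convex case, mixed derivatives and one-point feedback.

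We show that both features belong to convex optimization from linear measurements in general. They require no smoothness, no strong convexity and no invertibility of the operator. Finding the minimax rate thus reduces to a deterministic question: how incompatible can two objectives be if all their measurements agree to within $N^{-1/2}$? For the estimation of a linear functional, such a reduction is the theorem of Donoho and Liu \cite{DL}. Its direct analogue for optimization fails, but it becomes true once known linear terms may be added to the objective.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $\B$ for the closed unit ball, and $e_1,\dots,e_d$ for the canonical basis. We put $\ell_d=\log(ed)$. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A convex body is a compact convex set with non-empty interior. Constants $c,C$ are absolute unless stated otherwise.

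\paragraph{Contributions:}
\begin{itemize}
\item \textbf{The minimax rate for arbitrary indirect observations.}
Theorem~\ref{thm:upper} gives an algorithm with expected error at most $Cd^7\ell_d^2\,\omega(N^{-1/2})$, and Theorem~\ref{thm:lower} gives a lower bound of order $\omega(N^{-1/2})$. Neither values nor gradients of the objective need be estimable at the required accuracy. The algorithm only estimates numbers lying between a backward and a forward difference.
\item \textbf{Necessity of the linear terms.}
Theorem~\ref{thm:tilt} exhibits a convex model whose risk exceeds the ordinary two-point modulus by a factor of order $2^{d/2}$.
\item \textbf{Derivatives and tomography.}
For any partial derivative of order $k$, any $\beta\ge1$ and any sufficiently small strong convexity parameter $\alpha\ge0$, Theorem~\ref{thm:app} gives the rate
\[
\min\bigl\{N^{-\beta/(2(\beta+k))},\ \alpha^{-1}N^{-(\beta-1)/(\beta+k)}\bigr\}.
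\]
This settles the rate in $N$ in the three cases left open above. Minimization from line integrals has the same rate with $k=1$.
\end{itemize}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:related} reviews earlier work. The modulus and the algorithm are defined in Section~\ref{sec:prel}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Problem setting}\label{sec:setting}

Let $\Theta\subset\R^d$ be a convex body. The unknown parameter $g$ belongs to a known non-empty compact convex subset $\G$ of a Hausdorff topological vector space. It determines a continuous convex function $f_g:\Theta\to\R$. We assume that $g\mapsto f_g(x)$ is affine and continuous for each $x$. We also assume that $\sup_{g,x}|f_g(x)|<\infty$; the value of this supremum enters none of the bounds.

\medskip\noindent\textit{Sequential oracle.}
At each time $t\le N$ the learner picks a query $z_t$ in an arbitrary measurable space $\mathcal Z$, using the past and independent randomization, and receives a response $y_t$. We treat two observation models. Each comes with a distance $\rho\le\sqrt2$ on $\G$.
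\begin{itemize}
\item[(R)] \emph{Regression.} Conditionally on the past and on $z_t=z$, the real response has mean $Ag(z)$ and second moment at most $\bar\sigma^2$. For each $z$, the map $g\mapsto Ag(z)$ is affine and continuous. We set
\[
\rho(g,g')=\frac1{2\bar\sigma}\sup_z|Ag(z)-Ag'(z)|.
\]
\item[(C)] \emph{Channels.} Conditionally on the past and on $z_t=z$, the response has law $P_{g,z}$ on a Polish space. For each $z$, the map $g\mapsto P_{g,z}$ is affine and weakly continuous. We set
\[
\rho(g,g')=\sup_zH(P_{g,z},P_{g',z}).
\]
\end{itemize}
Model (R) covers zero-order feedback and linear inverse problems with chosen design. The problem of \cite{ALT}, with centered noise, has $Ag=g$ and $f_g=\partial_j^kg$. Model (C) covers censored, contaminated or convolved samples from an unknown distribution $g$, where the learner may choose the channel.

\medskip\noindent\textit{Performance criterion.}
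For a vector $a\in\R^d$ known to the learner, called a \emph{tilt}, put
\[
f_{g,a}(x)=f_g(x)+\langle a,x\rangle,\qquad r_{g,a}(x)=f_{g,a}(x)-\min_\Theta f_{g,a}.
\]
The tilt does not affect the observations. The minimax optimization error is
\[
\mathcal R_N(a)=\inf\ \sup_{g\in\G}\ \E_g\,r_{g,a}(\hat x),
\]
where the infimum is over all algorithms that make at most $N$ queries and return $\hat x\in\Theta$. The original problem corresponds to $a=0$.

We fix any set $\mathcal A\subset\R^d$ that contains $-p$ whenever $p$ is a subgradient of some $f_g$ at an interior point of $\Theta$. One can always take $\mathcal A=\R^d$. If all the $f_g$ are $G$-Lipschitz, one can take $\mathcal A=G\B$.

\section{Related work}\label{sec:related}

With direct zero-order feedback, the rate $\mathrm{poly}(d,\log N)/\sqrt N$ for convex functions is due to \cite{AFHKR}; see \cite{ODG} for recent dimension exponents. In dimension one, the logarithms were removed in \cite{CRTA}. For smooth strongly convex functions the rate in $N$ goes back to \cite{PT}, and the sharp dependence on $d$ is obtained in \cite{Zhang,Loginov}. For indirect feedback, besides \cite{ALT}, the paper \cite{PTPK} minimizes derivatives without any convexity. In our notation its rate is $(\log N/N)^{\beta/(2(\beta+k)+d)}$. Each of these works treats a specific operator and specific classes. Those that assume convexity have better powers of $d$ than our general bound.

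Two-point bounds are tight for linear functionals over convex models \cite{DL,JN,PW}. In optimization, the separation between two objectives that we use appears in the lower bounds of \cite{ABRW}. A local modulus for first-order oracles is introduced in \cite{CDLZ}, with an algorithm attaining it up to logarithms when $d=1$. Tilts govern the local asymptotic theory of smooth problems in \cite{DR}. General complexity measures for decisions under indirect feedback are studied in partial monitoring \cite{KLK,FFGR}. They are defined by games over distributions of queries and decisions, rather than by pairs of hypotheses. We know of no earlier two-point characterization for arbitrary convex models and sequential linear measurements.

Our proof borrows several tools. The slope estimator is built by the duality argument of \cite{JN,PW}, which we apply to two different functionals and to the choice of queries. It uses the influence function of \cite{Catoni}. The outer loop is the center of gravity method with slightly displaced cuts, as in \cite{BV}. Taking finite differences at a random point comes from \cite{LSV}. Errors and failure probabilities are allocated geometrically over stages, as in \cite{CRTA}.

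\section{Preliminaries}\label{sec:prel}

\subsection{The modulus}

The separation of $g,g'\in\G$ under the tilt $a$ is
\[
\sep_a(g,g')=\min_{x\in\Theta}\bigl[r_{g,a}(x)+r_{g',a}(x)\bigr].
\]
It is small exactly when some point is nearly optimal for both objectives. The modulus of the problem is
\begin{equation}\label{eq:omega}
\omega(\varepsilon)=\sup\bigl\{\sep_a(g,g'):\ a\in\mathcal A,\ g,g'\in\G,\ \rho(g,g')\le\varepsilon\bigr\}.
\end{equation}

Stability estimates for the inverse problem bound $\omega$ as follows. Let $x,x'$ minimize $f_{g,a},f_{g',a}$. Then
\[
2\sep_a(g,g')\le P:=r_{g,a}(x')+r_{g',a}(x)=(f_g-f_{g'})(x')-(f_g-f_{g'})(x),
\]
and so
\begin{equation}\label{eq:stab0}
\sep_a(g,g')\le\sup_\Theta|f_g-f_{g'}|.
\end{equation}
Suppose also that both objectives are $\alpha$-strongly convex, and that $f_g-f_{g'}$ is the sum of a function bounded by $\delta_0$ and a $\delta_1$-Lipschitz function. Then $P\ge\alpha\|x-x'\|^2$, whence $P\le2\delta_0+\delta_1\sqrt{P/\alpha}$. This gives
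\begin{equation}\label{eq:stab1}
\sep_a(g,g')\le2\delta_0+\frac{\delta_1^2}{2\alpha}.
\end{equation}

\subsection{Slope estimators and the algorithm}\label{sec:alg}

Fix a tilt $a\in\R^d$. For $x\in\operatorname{int}\Theta$ and $v$ with $x\pm v\in\Theta$, define the backward and forward differences
\[
S_g^-=f_{g,a}(x)-f_{g,a}(x-v),\qquad S_g^+=f_{g,a}(x+v)-f_{g,a}(x).
\]
By convexity, $S_g^-\le S_g^+$.

\begin{definition}[Slope estimator]
A \emph{slope estimator} at $(x,v)$ with accuracy $\Delta>0$ is a procedure that returns a number $\hat S$ from a countable set, with the following property. For every $g\in\G$, conditionally on everything that precedes the call, the error $\xi=\operatorname{dist}(\hat S,[S_g^-,S_g^+])$ satisfies
\begin{equation}\label{eq:tail}
\PP_g(\xi>t)\le9e^{-t/\Delta},\qquad t\ge0.
\end{equation}
\end{definition}

This definition involves only three equally spaced points on a line, so it does not depend on the choice of affine coordinates.

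A convex body $K$ is \emph{isotropic} if its uniform distribution has mean zero and identity covariance. Every convex body is isotropic in suitable affine coordinates. For isotropic $K$ and any unit vector $\theta$,
\begin{equation}\label{eq:iso}
\B\subset K\subset(d+1)\B,\qquad
\frac{\vol\{x\in K:\langle\theta,x\rangle>1/4\}}{\vol K}\ge\frac1e-\frac14>\frac1{10}.
\end{equation}
The inclusions follow from \cite[Theorem~4.1]{KLS}. The volume bound holds because a centered log-concave variable of variance one is positive with probability at least $1/e$ and has density at most one \cite[Lemmas~5.4 and~5.5]{LV}.

The algorithm has one input $\Delta>0$. Its parameters are
\begin{gather*}
\eta=\frac1{72d},\qquad b=\frac1{4\sqrt d},\qquad h_j=2^{-j}\frac{b\eta}{800d},\qquad \Gamma=(12288\,d^{7/2})^d,\\
M=\lceil40\log(4^d\Gamma)\rceil,\qquad \Lambda=\log(54dM),\qquad
\tau_i=4^i\,\frac{2\sqrt d\,\Lambda\Delta}{\eta h_0},\qquad \lambda_{ij}=2^{i+j/2}.
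\end{gather*}
Let $V=\sup_{g,x}r_{g,a}(x)$, and choose an integer $I\ge0$ with $\tau_I\ge16V$.

\medskip\noindent\textbf{Algorithm.}
Start with $K=\Theta$ and any $\hat x\in\Theta$. Run the stages $i=I,I-1,\dots,0$, and then return $\hat x$. Stage $i$ consists of $(i+1)M$ rounds of the following form.
\begin{enumerate}
\item Use coordinates in which $K$ is isotropic. Draw $u$ uniformly from the grid
\[
\{-b/2,\ -b/2+h_I,\ \dots,\ b/2-h_I\}^d.
\]
\item For each scale $j\in\{0,\dots,I\}$ and each $\theta\in\{\pm e_1,\dots,\pm e_d\}$, call a slope estimator at $(u+h_j\theta,\,h_j\theta)$ with accuracy $\lambda_{ij}\Delta$. Denote its output divided by $h_j$ by $\hat p_j(\theta)$. Define $q_j,w_j\in\R^d$ by
\[
q_{j,l}=\frac{\hat p_j(e_l)-\hat p_j(-e_l)}2,\qquad w_{j,l}=\frac{\hat p_j(e_l)+\hat p_j(-e_l)}2.
\]
Scale $j$ is \emph{accepted} if $\|w_j\|\le\eta\tau_{i+j}$.
\item If scale $0$ is accepted and $\|q_0\|<\tau_i$, then \emph{record}: set $\hat x=u$. Otherwise, if some accepted scale $j$ has $\|q_j\|\ge\tau_{i+j}$, take the smallest such $j$ and \emph{cut}: replace $K$ by $\{x\in K:\langle q_j,x\rangle\le\|q_j\|/4\}$. In all other cases do nothing.
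\end{enumerate}
Since $\|u\|\le1/8$, all the points used in step 2 are interior to $K$. The algorithm has countably many possible states, so its choices raise no question of measurability.

The vectors $q_j$ and $w_j$ are the center and half-widths of a confidence box for a subgradient at $u$. Curvature can widen the box but cannot invalidate it. Where the objective is steep, a short step $h_j$ and a crude estimate suffice, so the fine scales cost little.

\section{Main results}\label{sec:main}

\subsection{Upper bound}

The first lemma shows that no regularity has to be assumed of $\omega$. Put $C_0=1600$.

\begin{lemma}[Growth of the modulus]\label{lem:growth}
For all $\varepsilon>0$ and $\lambda\ge1$, we have $\omega(\lambda\varepsilon)\le C_0\lambda^2\omega(\varepsilon)$.
\end{lemma}

The second lemma turns the modulus into an estimator.

\begin{lemma}[Existence of slope estimators]\label{lem:slope}
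Let $\varepsilon,\Delta>0$ satisfy $\Delta\ge3C_0\,\omega(\varepsilon)$. At every $(x,v)$ there is a slope estimator with accuracy $\Delta$ that makes $\lfloor\varepsilon^{-2}\rfloor$ queries. In particular, it makes no queries if $\varepsilon>1$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
In both models (R) and (C), for all $N\ge1$ and $a\in\R^d$,
\[
\mathcal R_N(a)\le Cd^5\ell_d\;\omega\Bigl(d\sqrt{\ell_d/N}\Bigr)\le C'd^7\ell_d^2\;\omega(N^{-1/2}),
\]
where $C$ and $C'$ are absolute constants.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
In model (C), for all $N\ge1$,
\[
\sup_{a\in\mathcal A}\mathcal R_N(a)\ge\frac1{16}\,\omega(N^{-1/2}).
\]
In model (R) with independent additive $\mathcal N(0,\sigma^2)$ noise, the same holds with $\omega\bigl((\sigma/\bar\sigma)N^{-1/2}\bigr)$ in place of $\omega(N^{-1/2})$.
\end{theorem}

Together, the two theorems give
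\begin{equation}\label{eq:main}
c\,\omega(N^{-1/2})\ \le\ \sup_{a\in\mathcal A}\mathcal R_N(a)\ \le\ Cd^7\log^2(ed)\,\omega(N^{-1/2}).
\end{equation}
Here $c=1/16$ in model (C). In Gaussian regression, Lemma~\ref{lem:growth} allows $c=\sigma^2/(16C_0\bar\sigma^2)$.

\begin{remark}[Linear functionals]
Let $T$ be a continuous affine functional on $\G$, let $\Theta$ be an interval containing its range, and put $f_g(x)=x^2-2xT(g)$. Then $r_{g,0}(x)=(x-T(g))^2$. When there is only one possible query in model (C), Theorem~\ref{thm:upper} and \eqref{eq:stab1} recover the Donoho--Liu upper bound with absolute constants, as in \cite{PW}.
\end{remark}

\begin{remark}[A power of $d$ is necessary]\label{rem:dim}
Take $\Theta=\G=\mathcal Z=\B$, $f_g(x)=\|x\|^2-2\langle g,x\rangle$ and $Ag(z)=\langle g,z\rangle$, with standard Gaussian noise. By \eqref{eq:stab1}, $\omega(N^{-1/2})\le C/N$. The Fisher information of any design has trace at most $N$, so the van Trees inequality gives $\mathcal R_N(0)\ge cd^2/N$ for $N\ge d^2$.
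\end{remark}

Let $\omega_0$ be defined as in \eqref{eq:omega} with only $a=0$ allowed. This is the modulus that Le Cam's method gives for the original problem. It cannot replace $\omega$ in Theorem~\ref{thm:upper}.

\begin{theorem}[Tilts cannot be omitted]\label{thm:tilt}
For every $d\ge2$ there is an instance of model (C) such that $\omega_0(\varepsilon)\le\varepsilon$ for all $\varepsilon>0$, while $\mathcal R_N(0)\ge1/4$ for all $N<2^{d-1}$.
\end{theorem}

\subsection{Derivatives and line integrals}

Fix $L,B,\sigma>0$. For $\gamma>0$, let $\ell$ be the largest integer smaller than $\gamma$. For a convex set $S$, let $\mathcal H^\gamma(S)$ consist of the functions $g\in C^\ell(S)$ such that
\[
|g(x)|\le B,\qquad\|D^\ell g(x)-D^\ell g(x')\|\le L\|x-x'\|^{\gamma-\ell},\qquad x,x'\in S.
\]
We take $\Theta=\B$ and consider two problems in model (R) with $\mathcal N(0,\sigma^2)$ noise.
\begin{itemize}
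\item[(D)] Let $m$ be a multi-index of order $k\ge0$. The parameter is $g\in\mathcal H^{\beta+k}(2\B)$, the objective is $f_g=D^mg$, and $Ag(z)=g(z)$ for $z\in2\B$.
\item[(X)] Let $d\ge2$ and put $k=1$. The parameter is $g\in\mathcal H^\beta(\R^d)$ with support in $2\B$, and the objective is $f_g=g$. A query $z$ is a line, and $Ag(z)$ is the integral of $g$ along it.
\end{itemize}
In both problems, $\G$ consists of those parameters for which $f_g-\frac\alpha2\|\cdot\|^2$ is convex on $\Theta$.

\begin{theorem}[Optimal rates]\label{thm:app}
Let $\beta\ge1$. There are $\alpha_0,c,C>0$, depending only on $\beta,k,L,B,\sigma$, such that in problems (D) and (X), for all $\alpha\in[0,\alpha_0]$ and $N\ge1$,
\[
c\,\psi_N\le\mathcal R_N(0)\le Cd^7\ell_d^2\,\psi_N,\qquad
\psi_N=\min\Bigl\{N^{-\frac\beta{2(\beta+k)}},\ \frac1\alpha N^{-\frac{\beta-1}{\beta+k}}\Bigr\}.
\]
Here $1/0=\infty$.
\end{theorem}

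\begin{remark}[The role of strong convexity]
Theorem~\ref{thm:app} concerns the original problem, with no tilt. A merely convex derivative has the rate $N^{-\beta/(2(\beta+k))}$. Thus convexity alone removes both the dimension in the exponent and the logarithm from the rate in \cite{PTPK}. Strong convexity improves the exponent if and only if $\beta>2$, and the exponent is then that of \cite{ALT}.
\end{remark}

\begin{remark}[Composite objectives]
Add to the objective in (D) an unknown bounded, $1$-Lipschitz convex function whose noisy values can also be queried. For fixed $\alpha>0$, Theorem~\ref{thm:upper} and \eqref{eq:stab1} give the rate $N^{-1/2}+N^{-(\beta-1)/(\beta+k)}$. For $k\ge1$ and $\beta>2$, this is faster than the rate $N^{-\beta/(2(\beta+k))}$ for estimating a single value of the objective, although the objective need not be differentiable.
\end{remark}

\section{Proofs}\label{sec:proofs}

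\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix $a\in\mathcal A$ and $g_0,g_1\in\G$ with $\rho(g_0,g_1)\le\lambda\varepsilon$. Put $g_t=(1-t)g_0+tg_1$.

\medskip\noindent\textit{Distances along the segment.}
We claim that
\begin{equation}\label{eq:segment}
\rho(g_s,g_t)\le\sqrt6\,(\sqrt t-\sqrt s)\,\rho(g_0,g_1),\qquad0\le s\le t\le3/4.
\end{equation}
In model (R) this follows from $t-s\le2(\sqrt t-\sqrt s)$. In model (C), fix a query and let $p_t=(1-t)p_0+tp_1$ be the densities of the response. For $t\le3/4$,
\[
p_t\ge\tfrac t3(p_0+p_1)\ge\tfrac t6(\sqrt{p_0}+\sqrt{p_1})^2.
\]
Hence
\[
|\sqrt{p_t}-\sqrt{p_s}|=\frac{(t-s)|p_1-p_0|}{\sqrt{p_t}+\sqrt{p_s}}\le\sqrt6\,(\sqrt t-\sqrt s)\,|\sqrt{p_1}-\sqrt{p_0}|,
\]
which proves \eqref{eq:segment}.

\medskip\noindent\textit{Separation as a second difference.}
The function $F(t)=\min_\Theta f_{g_t,a}$ is concave and Lipschitz. Thus $\nu=-F''$ is a finite non-negative measure on $(0,1)$. With $T_{[s,t]}(r)=\min(r-s,t-r)_+$, we have
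\begin{equation}\label{eq:tent}
\sep_a(g_s,g_t)=2F\Bigl(\frac{s+t}2\Bigr)-F(s)-F(t)=\int T_{[s,t]}\,d\nu.
\end{equation}
Let $n=\lceil13\lambda\rceil$. For integers $0\le i\le n/\sqrt2$, set
\[
J_i=\bigl[(i-1)_+^2/n^2,\ (i+2)^2/n^2\bigr]\subset[0,3/4].
\]
There are at most $n$ such intervals. By \eqref{eq:segment}, the parameters at the two ends of $J_i$ are at distance at most $3\sqrt6\lambda\varepsilon/n\le\varepsilon$. Therefore $\int T_{J_i}\,d\nu\le\omega(\varepsilon)$.

Take $r\in(0,1/2]$ and $i=\lfloor n\sqrt r\rfloor$. If $i=0$, then $T_{J_0}(r)=r$. If $i\ge1$, then $T_{J_i}(r)\ge i/n^2$ and $r\le4i^2/n^2$. In both cases $r\le4nT_{J_i}(r)$. It follows that
\[
\int_{(0,1/2]}r\,d\nu(r)\le4n^2\omega(\varepsilon).
\]
Exchanging $g_0$ and $g_1$ gives the same bound for $\int_{[1/2,1)}(1-r)\,d\nu(r)$. By \eqref{eq:tent} and $n\le14\lambda$, we conclude that $\sep_a(g_0,g_1)\le8n^2\omega(\varepsilon)\le C_0\lambda^2\omega(\varepsilon)$.
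\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Put $n=\lfloor\varepsilon^{-2}\rfloor$.

\medskip\noindent\textit{Comparison of backward and forward differences.}
Fix $g,g'\in\G$, and let $p$ be a subgradient of $f_{(g+g')/2}$ at $x$. Then $-p\in\mathcal A$, and $x$ minimizes $r_{g,-p}+r_{g',-p}$ over $\Theta$. Consequently,
\begin{align*}
\sep_{-p}(g,g')&=r_{g,-p}(x)+r_{g',-p}(x)\\
&\ge\bigl[f_{g,-p}(x)-f_{g,-p}(x-v)\bigr]+\bigl[f_{g',-p}(x)-f_{g',-p}(x+v)\bigr]=S_g^--S_{g'}^+,
\end{align*}
because the linear terms cancel. This is the step that needs tilts. Write $\rho=\rho(g,g')$. By Lemma~\ref{lem:growth} and the bounds $\varepsilon^{-2}\le n+1$ and $\rho^2\le2$,
\begin{equation}\label{eq:sandwich}
S_g^--S_{g'}^+\le C_0\,\omega(\varepsilon)\bigl(1+\rho^2/\varepsilon^2\bigr)\le\Delta(1+n\rho^2).
\end{equation}

\medskip\noindent\textit{A variational formula for $\rho^2$.}
A \emph{probe} $\pi$ consists of a query $z$, a real function $\phi$ of the response, and continuous affine functions $\mu_\pi^\pm$ on $\G$ such that
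\[
\E_g\bigl[e^{\pm\phi(y)}\mid\text{past},z\bigr]\le\mu_\pi^\pm(g).
\]
In each model there is a family of probes for which
\begin{equation}\label{eq:var}
\sup_\pi\bigl[2-\mu_\pi^-(g)-\mu_\pi^+(g')\bigr]=\rho^2(g,g').
\end{equation}

In model (C), take all $z$ and all bounded continuous $\phi$, with $\mu_\pi^\pm(g)=\int e^{\pm\phi}dP_{g,z}$. Then \eqref{eq:var} follows from
\[
\inf_\phi\Bigl(\int e^{-\phi}dP+\int e^\phi dQ\Bigr)=2\int\sqrt{dP\,dQ}=2-H^2(P,Q).
\]
Here ``$\ge$'' is the inequality between the arithmetic and geometric means. For ``$\le$'', truncate $\frac12\log(dP/dQ)$ and approximate the truncation by uniformly bounded continuous functions in $(P+Q)$-measure.

In model (R), let $\varphi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$. Since $(1+s+s^2/2)(1-s+s^2/2)\ge1$, we have $e^{\pm\varphi(s)}\le1\pm s+s^2/2$. For $z\in\mathcal Z$ and $t\in\R$, take
\[
\phi(y)=\varphi(ty),\qquad\mu_\pi^\pm(g)=1\pm tAg(z)+t^2\bar\sigma^2/2.
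\]
The bracket in \eqref{eq:var} equals $t(Ag(z)-Ag'(z))-t^2\bar\sigma^2$, whose supremum is $\rho^2(g,g')$.

\medskip\noindent\textit{Choice of the design.}
For each probe, the function
\[
F_\pi(g,g')=\frac{S_g^--S_{g'}^+}\Delta-n\bigl[2-\mu_\pi^-(g)-\mu_\pi^+(g')\bigr]
\]
is affine and continuous on $\G^2$. By \eqref{eq:sandwich} and \eqref{eq:var}, $\inf_\pi F_\pi\le1$ at every point. By compactness, finitely many of the open sets $\{F_\pi<2\}$ cover $\G^2$, say those of $\pi_1,\dots,\pi_r$.

The image of $\G^2$ under $(F_{\pi_1},\dots,F_{\pi_r})$ is compact, convex and disjoint from $[2,\infty)^r$. Separating these two sets gives a probability vector $\gamma$ such that $\sum_i\gamma_iF_{\pi_i}\le2$ on $\G^2$. With $\mu^\pm=\sum_i\gamma_i\mu_{\pi_i}^\pm$, this reads
\[
\sup_g\Bigl[\frac{S_g^-}\Delta+n(\mu^-(g)-1)\Bigr]+\sup_g\Bigl[-\frac{S_g^+}\Delta+n(\mu^+(g)-1)\Bigr]\le2.
\]
Write the first supremum as $1+\kappa$. The second is then at most $1-\kappa$.

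\medskip\noindent\textit{The estimator.}
Draw $n$ probes independently according to $\gamma$ and make their queries. Let $\phi_t$ and $y_t$ be the function and the response of the $t$-th probe, and set
\[
\tilde S=\Delta\Bigl(\kappa+\sum_{t=1}^n\phi_t(y_t)\Bigr).
\]
Successive conditioning and the inequality $\mu\le e^{\mu-1}$ give
\[
\E_ge^{(\tilde S-S_g^+)/\Delta}\le\exp\Bigl(\kappa-\frac{S_g^+}\Delta+n(\mu^+(g)-1)\Bigr)\le e.
\]
In the same way, $\E_ge^{(S_g^--\tilde S)/\Delta}\le e$. Let $\hat S$ be the multiple of $\Delta$ nearest to $\tilde S$. Markov's inequality yields \eqref{eq:tail}, since $2e^{3/2}<9$.
\end{proof}

We now analyze the algorithm. Fix the true $g$, and write $f=f_{g,a}$ and $f^\star=\min_\Theta f$. In a round of stage $i$, let $\xi_{j,\theta}$ be the errors of the slope estimators. Put $\bar\xi_{ij}=\lambda_{ij}^2\Lambda\Delta$, so that
\begin{equation}\label{eq:nominal}
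\sqrt d\,\bar\xi_{ij}/h_j=\eta\tau_{i+j}/2.
\end{equation}
The \emph{excess} of the round is
\[
X=\sum_{j,\theta}\frac{\sqrt d}{h_j}\,(\xi_{j,\theta}-\bar\xi_{ij})_+.
\]

\begin{lemma}[One round]\label{lem:round}
Consider a round of stage $i$ that starts from a convex body $K\subset\Theta$.
\begin{enumerate}
\item[(a)] If it records, then $f(u)\le\min_Kf+6d\tau_i+3dX$.
\item[(b)] If it cuts, the new set is a convex body that contains $u$ and has volume at most $\frac9{10}\vol K$. Every removed point $x$ satisfies $f(x)>f(u)+\tau_i/16-3dX$.
\item[(c)] There is a set of grid points, called \emph{regular}, that depends only on $f,K,i$ and contains at least three quarters of the grid. If $u$ is regular and $X=0$, the round records or cuts.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the isotropic coordinates. Choose a subgradient $p(x)$ of $f$ at each interior point $x$ of $\B$. By convexity, the numbers
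\[
D_{j,\theta}=\langle p(u+2h_j\theta)-p(u),\theta\rangle
\]
are non-negative. Put $D_j=\sum_\theta D_{j,\theta}$ and $\xi_j=\max_\theta\xi_{j,\theta}$. By \eqref{eq:nominal}, $\sqrt d\,\xi_j/h_j\le\eta\tau_{i+j}/2+X$.

\medskip\noindent\textit{The confidence box.}
At $(u+h_j\theta,h_j\theta)$, convexity gives $S_g^-\ge h_j\langle p(u),\theta\rangle$ and $S_g^+\le h_j\langle p(u+2h_j\theta),\theta\rangle$. Hence
\[
-\xi_j/h_j\le\hat p_j(\theta)-\langle p(u),\theta\rangle\le D_{j,\theta}+\xi_j/h_j.
\]
Using this for $\theta=e_l$ and $\theta=-e_l$, we get
\[
|p_l(u)-q_{j,l}|\le w_{j,l}+\xi_j/h_j,\qquad|w_{j,l}|\le\tfrac12(D_{j,e_l}+D_{j,-e_l})+\xi_j/h_j.
\]
Taking Euclidean norms, and recalling that $\frac32\eta=1/(48d)$, we obtain
\begin{align}
\|p(u)-q_j\|&\le\frac{\tau_{i+j}}{48d}+X&&\text{if $j$ is accepted},\label{eq:box}\\
\|w_j\|&\le\tfrac12D_j+\tfrac12\eta\tau_{i+j}+X&&\text{for every $j$}.\label{eq:width}
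\end{align}

\medskip\noindent\textit{Parts (a) and (b).}
By \eqref{eq:iso}, $\|x-u\|\le3d$ for all $x\in K$. If the round records, \eqref{eq:box} gives $\|p(u)\|\le2\tau_i+X$. The subgradient inequality then proves (a).

A cut retains the ball $\frac14\B$, which contains $u$, and the volume bound is \eqref{eq:iso}. A removed point $x$ has $\langle q_j,x-u\rangle>\|q_j\|/8\ge\tau_{i+j}/8$. By \eqref{eq:box},
\[
f(x)-f(u)\ge\langle p(u),x-u\rangle>\frac{\tau_{i+j}}8-\frac{\tau_{i+j}}{16}-3dX.
\]
This proves (b).

\medskip\noindent\textit{Part (c).}
Let $j(u)$ be the smallest $j\ge0$ with $\|p(u)\|<8\tau_{i+j}$. Since $u+\frac78\B\subset K$, we have $\|p(u)\|\le\frac87V$, and so $j(u)\le I$. Call $u$ regular if $D_{j(u)}\le\eta\tau_{i+j(u)}$.

Suppose that $u$ is regular and $X=0$. By \eqref{eq:width}, the scale $j=j(u)$ is accepted. If $j=0$, the round records or cuts, according to the size of $\|q_0\|$. If $j\ge1$, minimality gives $\|p(u)\|\ge2\tau_{i+j}$, and \eqref{eq:box} gives $\|q_j\|\ge\tau_{i+j}$. Again the round records or cuts.

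It remains to count the regular points. Fix $j$, write $\tau=\tau_{i+j}$, and let $\chi$ be the projection of $\R$ onto $[-9\tau,9\tau]$. Set
\[
\tilde D_j=\sum_\theta\Bigl[\chi\bigl(\langle p(u+2h_j\theta),\theta\rangle\bigr)-\chi\bigl(\langle p(u),\theta\rangle\bigr)\Bigr].
\]
Each term is non-negative. If $\|p(u)\|<8\tau$, each term is at least $\min(D_{j,\theta},\tau)$, and hence $\tilde D_j\ge\min(D_j,\tau)$.

The step $2h_j$ is a multiple of the grid spacing, so the laws of $u$ and $u+2h_j\theta$ are at total variation distance $2h_j/b$. Therefore $\E\tilde D_j\le2d\cdot18\tau\cdot2h_j/b$. By Markov's inequality,
\[
\PP\bigl(j(u)=j,\ u\text{ is not regular}\bigr)\le\PP(\tilde D_j>\eta\tau)\le\frac{72dh_j}{b\eta}=0.09\cdot2^{-j}.
\]
The sum over $j$ is less than $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\varepsilon^2=28dM/N$ and take any $\Delta>3C_0^2\,\omega(\varepsilon)$.

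\medskip\noindent\textit{Number of queries.}
By Lemma~\ref{lem:growth}, $\lambda_{ij}\Delta\ge3C_0\,\omega(\sqrt{\lambda_{ij}}\,\varepsilon)$. Lemma~\ref{lem:slope} therefore provides slope estimators with accuracy $\lambda_{ij}\Delta$ that make at most $1/(\lambda_{ij}\varepsilon^2)$ queries. Whatever the value of $I$, the total number of queries is at most
\[
\frac{2dM}{\varepsilon^2}\sum_{i\ge0}(i+1)2^{-i}\sum_{j\ge0}2^{-j/2}\le\frac{28dM}{\varepsilon^2}=N.
\]

\medskip\noindent\textit{A pathwise error bound.}
Let $W$ be the sum of the excesses of all rounds. Let $\iota$ be the stage of the last record, with $\iota=I+1$ if there is none. A cut retains $u$, so by Lemma~\ref{lem:round}(b) it increases $\min_Kf$ by at most $3dX$. Combining this with Lemma~\ref{lem:round}(a), we get
\begin{equation}\label{eq:path}
f(\hat x)-f^\star\le6d\,4^\iota\tau_0+3dW.
\end{equation}
If there is no record, \eqref{eq:path} holds because $V\le\tau_{I+1}$.

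\medskip\noindent\textit{Control of the excesses.}
By \eqref{eq:tail} and \eqref{eq:nominal}, a call at stage $i$ and scale $j$ satisfies
\[
\PP(\xi_{j,\theta}>\bar\xi_{ij})\le9e^{-\lambda_{ij}\Lambda},\qquad
\frac{\sqrt d}{h_j}\E(\xi_{j,\theta}-\bar\xi_{ij})_+\le\frac{9\sqrt d\,\lambda_{ij}\Delta}{h_j}e^{-\lambda_{ij}\Lambda}\le9\tau_{i+j}e^{-\lambda_{ij}\Lambda}.
\]
We have $M\ge400$, $\Lambda\ge9$ and $\lambda_{ij}\ge1+(i+j)/3$. Hence $e^{-\lambda_{ij}\Lambda}\le e^{-\Lambda}16^{-(i+j)}$, and
\[
\sum_{i,j\ge0}18d(i+1)M\,4^{i+j}e^{-\lambda_{ij}\Lambda}\le54dMe^{-\Lambda}=1.
\]
It follows that
\begin{equation}\label{eq:excess}
\E W\le\tau_0,\qquad\sum_{i=0}^I4^i\,\PP(\text{some round of stage $i$ has }X>0)\le1.
\end{equation}

\medskip\noindent\textit{Level sets.}
Let $\mathcal L(t)=\{x\in\Theta:f(x)\le f^\star+t\}$ and $\mathcal L_i=\mathcal L(\tau_i/16)$. For $t>0$ these are convex sets of positive volume. Contracting towards a minimizer shows that
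\begin{equation}\label{eq:levels}
\vol\mathcal L(\lambda t)\le\lambda^d\vol\mathcal L(t),\qquad\lambda\ge1.
\end{equation}
At stage $i$, call $K$ \emph{tight} if $\vol K\le\Gamma\vol\mathcal L_i$. This property does not depend on the coordinates.

We claim that $K$ is tight whenever $\mathcal L(6d\tau_i)$ contains more than a quarter of the grid. In that case, for each $l$, it contains more than a quarter of some grid line parallel to $e_l$. It therefore contains a segment parallel to $e_l$ of length $b/4-h_I\ge b/8$. By convexity it contains the Minkowski average of these $d$ segments, and hence a cube of side $b/(8d)$. Also, $\vol K\le(4d)^d$ by \eqref{eq:iso}. Using \eqref{eq:levels}, we find
\[
\vol K\le(128\,d^{5/2})^d\vol\mathcal L(6d\tau_i)\le(128\,d^{5/2}\cdot96d)^d\vol\mathcal L_i=\Gamma\vol\mathcal L_i,
\]
as claimed.

Call a round of stage $i$ \emph{favorable} if $u$ is regular and, in addition, either $K$ is tight or $u\notin\mathcal L(6d\tau_i)$. By the claim and Lemma~\ref{lem:round}(c), each round is favorable with probability at least $1/2$, given the past.

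Let $\mathcal E_i$ be the event that all rounds of stage $i$ have $X=0$ and at least a quarter of them are favorable. By the Azuma--Hoeffding inequality and \eqref{eq:excess},
\begin{equation}\label{eq:fail}
\sum_{i=0}^I4^{i+1}\PP(\mathcal E_i^c)\le4+\sum_{i\ge0}4^{i+1}e^{-(i+1)M/8}\le5.
\end{equation}

\medskip\noindent\textit{Progress in a stage.}
We show by downward induction that, on $\mathcal E_I\cap\dots\cap\mathcal E_i$, stage $i$ contains a record and ends with a tight set.

At the start of stage $i$ we have $\vol K\le4^d\Gamma\vol\mathcal L_i$. For $i=I$ this holds because $K=\Theta=\mathcal L_I$. For $i<I$ it follows from the induction hypothesis and \eqref{eq:levels}.

All excesses vanish up to the end of stage $i$. By Lemma~\ref{lem:round}(b), every point removed until then has $f>f^\star+\tau_i/16$. Thus $\mathcal L_i\subset K$ throughout the stage, and in particular $\min_Kf=f^\star$. The number of cuts in the stage is therefore at most
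\[
\frac{\log(4^d\Gamma)}{\log(10/9)}<\frac M4.
\]
So some favorable round makes no cut. By Lemma~\ref{lem:round}(c) it records, and by Lemma~\ref{lem:round}(a) it has $u\in\mathcal L(6d\tau_i)$. Since the round is favorable, $K$ is tight at that time. Later cuts in the stage preserve tightness. This completes the induction.

\medskip\noindent\textit{Conclusion.}
If $\iota\ge1$, the previous step shows that $\mathcal E_i$ fails for some $i\ge\iota-1$. Hence
\[
4^\iota\le1+\sum_{i=0}^I4^{i+1}\mathbf 1_{\mathcal E_i^c},
\]
and \eqref{eq:fail} gives $\E4^\iota\le6$. By \eqref{eq:path} and \eqref{eq:excess},
\[
\E f(\hat x)-f^\star\le39d\tau_0\le Cd^5\Lambda\Delta.
\]
We have $\Lambda\le C\ell_d$ and $\varepsilon\le Cd\sqrt{\ell_d/N}$. Letting $\Delta$ decrease to $3C_0^2\,\omega(\varepsilon)$ and applying Lemma~\ref{lem:growth} proves both inequalities of the theorem.
\end{proof}

\subsection{Proofs for the lower bound}

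\begin{proof}[Proof of Theorem~\ref{thm:lower}]
This is Le Cam's argument. Take $g,g'$ with $\rho(g,g')\le N^{-1/2}$ in model (C), or with $\sup_z|Ag(z)-Ag'(z)|\le2\sigma N^{-1/2}$ in the Gaussian model. For every query, the two laws of the response have affinity $\int\sqrt{dP\,dQ}\ge1-1/(2N)$.

Fix the randomization of the algorithm. Integrating out the responses from last to first shows that the two laws $P,Q$ of the transcript have affinity at least $(1-1/(2N))^N\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\int\min(dP,dQ)\ge\frac12\Bigl(\int\sqrt{dP\,dQ}\Bigr)^2\ge\frac18.
\]
Since $r_{g,a}+r_{g',a}\ge\sep_a(g,g')$ on $\Theta$, the two risks sum to at least $\sep_a(g,g')/8$. Averaging over the randomization gives
\begin{equation}\label{eq:lecam}
\mathcal R_N(a)\ge\sep_a(g,g')/16,\qquad a\in\R^d.
\end{equation}
The theorem follows by taking suprema.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
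Let $\Theta=[0,1]^d$ and $\mathcal Z=\{0,1\}^d$, and let $\G$ be the set of probability vectors on $\mathcal Z$. Put
\[
f_g(x)=\sum_{z\in\mathcal Z}g_z\|x-z\|_\infty,\qquad P_{g,z}=\operatorname{Bernoulli}(g_z).
\]
Any $x\in\Theta$ is at sup-distance $r\le1/2$ from some vertex $z$, and at sup-distance at least $1-r$ from all the others. Therefore
\[
f_g(x)\ge g_zr+(1-g_z)(1-r)\ge\min(1/2,\ 1-g_z).
\]
The center of the cube has value $1/2$, and the vertex $z$ has value $1-g_z$. Hence
\[
F(g):=\min_\Theta f_g=\min\bigl(1/2,\ 1-\max_zg_z\bigr).
\]
This function is $1$-Lipschitz for the sup-norm. Since total variation is bounded by $H$,
\[
\sep_0(g,g')=2F\Bigl(\frac{g+g'}2\Bigr)-F(g)-F(g')\le\max_z|g_z-g'_z|\le\rho(g,g').
\]
Thus $\omega_0(\varepsilon)\le\varepsilon$.

Now fix the randomization of an algorithm, and run it with all responses equal to zero. It queries at most $N$ vertices, and its output is at sup-distance less than $1/2$ from at most one vertex. If $g$ is the point mass at any other vertex, the algorithm follows this same run and has error at least $1/2$. For $N<2^{d-1}$, this applies to at least half of the vertices. The average risk over the point masses is therefore at least $1/4$.
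\end{proof}

\subsection{Proofs for derivatives and line integrals}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
In this proof, constants depend only on $\beta,k,L,B,\sigma$, and we take $\alpha_0\le1$. In both problems $\G$ is convex. It is compact in the $C^\ell$ topology, by interpolation of the intermediate derivatives and the Arzel\`a--Ascoli theorem. Model (R) applies with $\bar\sigma^2=\sigma^2+16B^2$. Put
\[
h=N^{-1/(2(\beta+k))},\qquad\text{so that}\qquad\psi_N=\min(h^\beta,\ h^{2\beta-2}/\alpha).
\]

\medskip\noindent\textit{Upper bounds.}
Suppose that $\rho(g,g')\le N^{-1/2}$. Then $w=g-g'$ satisfies $|Aw|\le Ch^{\beta+k}$. We will show that, on $\Theta$,
\begin{equation}\label{eq:interp}
|f_g-f_{g'}|\le Ch^\beta,\qquad\text{and}\qquad\|\nabla(f_g-f_{g'})\|\le Ch^{\beta-1}\ \text{ if }\beta>1.
\end{equation}
For $\beta=1$ we have $\psi_N=h$. So in all cases \eqref{eq:stab0}, \eqref{eq:stab1} and \eqref{eq:interp} give $\omega(N^{-1/2})\le C\psi_N$, and Theorem~\ref{thm:upper} yields the upper bound.

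In problem (D), fix $x\in\B$ and a unit vector $\theta$. The Taylor polynomial of degree $\ell$ of $t\mapsto w(x+th\theta)$ at zero is bounded by $Ch^{\beta+k}$ on $[-1,1]$. Its coefficients are therefore bounded by $Ch^{\beta+k}$. By polarization, $\|D^rw(x)\|\le Ch^{\beta+k-r}$ for all $r\le\ell$. Taking $r=k$, and $r=k+1$ when $\beta>1$, proves \eqref{eq:interp}.

In problem (X), restrict $w$ to a plane containing the given point and direction. This reduces \eqref{eq:interp} to the case $d=2$, where we use filtered backprojection. Let $\kappa$ be a radial Schwartz function on $\R^2$ whose Fourier transform $\hat\kappa$ is compactly supported and equals one near zero. Fourier inversion in polar coordinates gives
\[
\kappa(x)=\int_{S^1}\varphi(\langle x,\theta\rangle)\,d\theta,\qquad
\varphi(t)=\frac1{8\pi^2}\int_\R|r|\,\hat\kappa(re_1)\,e^{irt}\,dr.
\]
Both $\varphi$ and $\varphi'$ are bounded. Two integrations by parts show that they are $O(t^{-2})$, so they are integrable. Let $\kappa_h=h^{-2}\kappa(\cdot/h)$, and let $z_{\theta,t}$ be the line $\{x:\langle x,\theta\rangle=t\}$. By Fubini's theorem,
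\[
(\kappa_h*w)(x)=\int_{S^1}\int_\R h^{-2}\varphi\Bigl(\frac{\langle x,\theta\rangle-t}h\Bigr)Aw(z_{\theta,t})\,dt\,d\theta.
\]
Since $|Aw|\le Ch^{\beta+1}$, this function is bounded by $Ch^\beta$ and its gradient by $Ch^{\beta-1}$. The kernel $\kappa$ has integral one, and all its moments of positive order vanish. By Taylor's formula, $w-\kappa_h*w$ is also bounded by $Ch^\beta$, and for $\beta>1$ its gradient is bounded by $Ch^{\beta-1}$. This proves \eqref{eq:interp}.

\medskip\noindent\textit{Two hypotheses for (D).}
Let $\theta=(\sqrt{m_l/k})_{l\le d}$ if $k\ge1$, and $\theta=e_1$ if $k=0$. This is a unit vector with $\theta^m\ge k^{-k/2}$, where $0^0=1$. The polynomial
\[
Q(x)=x^m\sum_{l=1}^d\frac{x_l^2}{(m+2e_l)!}
\]
satisfies $D^mQ=\frac12\|x\|^2$. Its derivatives are bounded on $2\B$ in operator norm, uniformly in $d$.

Choose $\Phi\in C_c^\infty(\R)$ with $\Phi^{(k)}(t)=t$ on $[-1,1]$. Choose $\Psi$ such that $\Psi^{(k+2)}\in C_c^\infty(\R)$, $\Psi^{(k+2)}\ge|\Phi^{(k+2)}|$, and $\Psi^{(r)}(0)=0$ for $r\le k+1$. For a constant $c_1>0$, set
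\[
g_\pm(x)=\alpha Q(x)+\frac{c_1h^{\beta+k}}{\theta^m}\,(\Psi\pm\Phi)\bigl(\langle\theta,x\rangle/h\bigr).
\]
The corresponding objectives are
\[
f_\pm(x)=\frac\alpha2\|x\|^2+c_1h^\beta\bigl(\Psi^{(k)}\pm\Phi^{(k)}\bigr)\bigl(\langle\theta,x\rangle/h\bigr),
\]
and they are $\alpha$-strongly convex.

We have $|\Psi(t)|\le C|t|^{k+1}$, and all derivatives of $\Psi$ of order at least $k+1$ are bounded. Since $\beta\ge1$ and $h\le1$, the second term of $g_\pm$ has sup-norm and H\"older constant of order $\beta+k$ at most $Cc_1$ on $2\B$. For small enough $c_1$ and $\alpha_0$, we thus have $g_\pm\in\G$ and $|g_+-g_-|\le2\sigma N^{-1/2}$.

\medskip\noindent\textit{Two hypotheses for (X).}
Let $\chi(x)$ be a fixed smooth function of $\|x\|^2$ that equals one on $\B$ and vanishes outside $2\B$. Put
\[
\theta=e_1,\qquad\Phi(x)=x_1\chi(x),\qquad\Psi(x)=C_1\bigl(\sqrt{1+\|x\|^2}-1\bigr).
\]
The Hessian of $\Psi$ is at least $5^{-3/2}C_1$ times the identity on $2\B$. We can therefore fix $C_1$, independently of $d$, so that $\Psi\pm\Phi$ are convex. Set
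\[
g_\pm(x)=\chi(x)\Bigl[\frac\alpha2\|x\|^2+c_1h^\beta(\Psi\pm\Phi)(x/h)\Bigr].
\]
We have $\Psi(x)\le C_1\|x\|$, and the derivatives of each positive order of $\Psi$, $\Phi$ and $\chi$ are bounded uniformly in $d$. By the Leibniz rule, $g_\pm\in\G$ for small enough $c_1$ and $\alpha_0$. The difference $g_+-g_-$ is bounded by $Cc_1h^\beta$ and is supported in $2h\B$. Its line integrals are thus at most $Cc_1h^{\beta+1}\le2\sigma N^{-1/2}$ for small $c_1$. Here the objectives $f_\pm$ are the restrictions of $g_\pm$ to $\B$.

\medskip\noindent\textit{Separation.}
In both problems, $f_\pm(0)=0$ and $f_++f_-$ is minimal at zero. Moreover, for some constant $C_2\ge1$,
\[
f_\pm(\mp th\theta)\le\frac\alpha2t^2h^2+c_1h^\beta(C_2t^2-t),\qquad0\le t\le1.
\]
Take $t=\min\{1/(4C_2),\ c_1h^{\beta-2}/(2\alpha)\}$. The right-hand side is then at most $-c_1th^\beta/2$. Hence
\[
\sep_0(g_+,g_-)=-\min_\Theta f_+-\min_\Theta f_-\ge c_1th^\beta\ge c\,\psi_N.
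\]
The lower bound follows from \eqref{eq:lecam}.
\end{proof}

\section{Discussion and conclusion}

By \eqref{eq:main}, the difficulty of convex optimization from sequential linear measurements is determined, up to a polynomial in the dimension, by the hardest pair of tilted objectives. Through \eqref{eq:stab0} and \eqref{eq:stab1}, any sup-norm stability estimate for a linear inverse problem becomes a convergence rate for optimization. No new algorithm has to be analyzed for each operator.

Several questions remain. The best power of $d$ in \eqref{eq:main} lies between $2$ and $7$, by Remark~\ref{rem:dim}. Our bounds count queries only, and the computational cost of a slope estimator depends on how $\G$ is described. The algorithm uses knowledge of $\G$, so adaptation to unknown smoothness or strong convexity is not addressed. Finally, model (R) requires centered noise, whereas the randomized kernels of \cite{ALT} also tolerate noise with non-zero mean.

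\end{document}
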